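# The Price of a Common Search Domain for Focused Variable Selection in ROC Regression

Claude

*Autonomous unpublished manuscript*

In *receiver operating characteristic* (ROC) regression, the focused information criterion (FIC) chooses a submodel for each covariate value at which the area under the curve (AUC) is wanted. To keep the search feasible, it has been proposed that all these choices be made along one group LASSO path. We study what such a restriction costs. The price of a common list of least squares submodels is the largest ratio, over covariate values, of the maximum risk of the best selector to the minimax risk. Consider Gaussian errors with known variances, orthogonal designs, $d$ covariates of which at most $s$ are active, and squared error on the probit scale. Every nested path has price at least of order $\min\{s,V\}$, where $V\asymp d/\{s^2\log(1+d/s^2)\}$ is the price of the full model. The best list of $N\ge d$ submodels has price of order $1+\min\{s/\log^2N,V\}$, and we find its exact asymptotic value whenever it diverges. Up to a factor $(\log\log N)^2$, the lower bound extends to a class of well-conditioned correlated designs that are nearly matched between the two groups.

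## 1. Introduction

The accuracy of a diagnostic marker often depends on the characteristics of the patient. Induced ROC regression describes this dependence by fitting one regression to diseased subjects and another to nondiseased subjects [1]. Each covariate value $z$ then has its own AUC, and a submodel that estimates one of these well may estimate another poorly.

Wang [2] therefore proposed selecting variables by the FIC of Claeskens and Hjort [3], with the AUC at $z$ as the focus. The procedure has two stages. Group SCAD tuned by BIC supplies a narrow model, and the FIC then chooses among the larger models on a group LASSO path [4]. This replaces an exponential search by a short one. The final choice depends on $z$, but the path does not. How to limit the list of candidates is also among the issues raised in the recent review [5].

The accuracy attainable without any restriction on the search is well understood. Cai and Low [6] and Collier et al. [7] studied the sum of a sparse Gaussian mean vector, and Xie and Huang [8] obtained the minimax rate for every linear functional. Cai et al. [9] treated individualized contrasts between two regressions. In these papers the estimator is built for a given functional. At the other extreme, Bickel and Ritov [10] asked when one fit can serve many functionals. Cui and Yang [11] compared oracle risks for candidate sets under a global loss. To our knowledge, none of this work gives a lower bound for the intermediate scheme of [2], in which data-dependent candidates are shared and the choice among them is individualized.

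We solve this problem for orthogonal designs with known variances. No criterion applied along a nested path can avoid a worst-case loss of order $(d/\log d)^{1/3}$ when $s$ is of that order. We then optimize over all lists of $N\ge d$ submodels and obtain the optimal price, including its leading constant when it diverges. In particular, if $s=o(\sqrt d)$, a bounded price requires at least $\exp(c\sqrt s)$ candidates.

Section 2 defines the price of a search domain. Section 3 treats orthogonal designs, Section 4 treats correlated designs, and Section 5 is a discussion. The proofs are collected in the Supplement at the end.

## 2. ROC Regression

For the diseased and nondiseased groups $g\in\{D,\overline D\}$, let

$$y_g=Z_g\theta_g+\sigma_g\varepsilon_g,\qquad \varepsilon_g\sim\mathcal N(0,I_{n_g}),\tag{1}$$

independently. The designs are fixed and have $d\ge3$ columns, the matrices $\Sigma_g=Z_g^TZ_g/n_g$ are invertible, and the $\sigma_g$ are known. For $1\le s\le d$, let $\Theta_s$ consist of the pairs $\theta=(\theta_D,\theta_{\overline D})$ that vanish outside a common set of $s$ covariates. Put $\tau_g^2=\sigma_g^2/n_g$, and choose the unit of the response so that $\tau_D^2+\tau_{\overline D}^2=1$. Then

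$$\mathrm{AUC}_z=\Phi(z^T\beta/\sigma),\qquad \beta=\theta_D-\theta_{\overline D},\qquad \sigma^2=\sigma_D^2+\sigma_{\overline D}^2 .$$

We measure error on the probit scale, which corresponds to the linearization used by the FIC. The benchmark for the focus $z$ is

$$R(z)=\inf_T\sup_{\theta\in\Theta_s}E(T-z^T\beta)^2,$$

where $T$ ranges over all estimators.

For $M\subseteq\{1,\dots,d\}$, let $\widehat\beta(M)$ be the difference of the two least squares fits on the covariates in $M$, and let $\widehat\mu_M=z^T\widehat\beta(M)$. A *search domain* $\mathcal L$ is a nonempty family of submodels. It may depend on the data, on $s$, and on auxiliary randomization, but not on $z$. Its *price* is

$$G(\mathcal L)=\sup_{z\ne0}\ \inf_{\widehat M\in\mathcal L}\ \sup_{\theta\in\Theta_s}\frac{E(\widehat\mu_{\widehat M}-z^T\beta)^2}{R(z)}\ \ge 1 .$$

The infimum is over all data-driven selectors, and the FIC is one of them. Let $G_N$ be the infimum of $G(\mathcal L)$ over domains with at most $N$ members.

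The design is *orthogonal* if $\Sigma_D=\Sigma_{\overline D}=I$. In that case the full-model estimates give

$$Y=\widehat\theta_D-\widehat\theta_{\overline D}=\beta+\xi,\qquad \xi\sim\mathcal N(0,I),\qquad \widehat\mu_M=\sum_{j\in M}z_jY_j.\tag{2}$$

Moreover, $Y$ is sufficient on the subfamily

$$\theta_D=\tau_D^2\beta,\qquad\theta_{\overline D}=-\tau_{\overline D}^2\beta.\tag{3}$$

Hence $R(z)$ is the minimax risk over $s$-sparse $\beta$ in the sequence model (2). The full model alone has price

$$V=\max_{z\neq0}\frac{\|z\|^2}{R(z)}\asymp\frac{d}{s^2\log(1+d/s^2)};\tag{4}$$

see Lemma 7. The symbol $V$ always refers to the orthogonal design. Note that $V\to\infty$ exactly when $s=o(\sqrt d)$.

## 3. The Price of a Search Domain under Orthogonal Designs

*3.1. A Solution Path.* A search domain is *nested* if its members are totally ordered by inclusion. The order may depend on the data.

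**Theorem 1.** *There is an absolute constant $c>0$ such that, under an orthogonal design, every nested search domain satisfies*

$$G(\mathcal L)\ge c\min\{s,V\}.$$

*Remark 2.* Under an orthogonal design, the group LASSO objective in [2, formula (12)] separates over covariates. A penalized covariate is active exactly when the norm of its gradient at zero exceeds the tuning parameter. The path is therefore nested, whichever narrow model the first stage returns, and Theorem 1 applies to its least squares refits.

For comparison, the single submodel

$$M_0=\{j:|Y_j|>4\sqrt{\log d}\}$$

has price $O(s\log d)$ by Lemma 7, and the full model has price $V$. Focusing along a nested path thus improves on the better of these two unfocused choices by at most a factor of order $\log d$.

*3.2. An Arbitrary List of Submodels.* One might try to repair the path by adding other penalties, resampled paths, or stepwise searches. The next theorem determines how much all such additions can achieve. For $W\sim\mathcal N(0,1)$, put

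$$\psi(u)=E(W-u)_+^2=(1+u^2)\Phi(-u)-u\phi(u).$$

**Theorem 3.** *Under an orthogonal design, uniformly over $1\le s\le d\le N$,*

$$G_N\asymp1+\min\Big\{\frac{s}{\log^2N},\,V\Big\}.\tag{5}$$

*Along any such sequence on which the right side tends to infinity,*

$$G_N=(1+o(1))\sup_{u>0}\ \frac{\psi(u)}{\dfrac1V+\dfrac{e\log^2N}{4su^2}} .\tag{6}$$

*Remark 4.* The two ends of (6) are

$$G_N\sim c_*\frac{s}{\log^2N}\quad\text{if }1\ll\frac{s}{\log^2N}\ll V,\qquad\quad G_N\sim\frac V2\quad\text{if }1\ll V\ll\frac{s}{\log^2N},$$

where $c_*=(4/e)\max_u u^2\psi(u)\approx0.11$. In the second regime, the best list and the best selector together remove only half of the price of the full model. If $s=o(\sqrt d)$ and $N\ge d$, then $G_N$ stays bounded if and only if $\sqrt s=O(\log N)$.

The lower bound uses a focus with many small entries and about $s$ larger entries aligned with weak effects. Deleting covariates then lowers the estimate on average, and a list built without the focus can raise it only by chance. The variable $u$ in (6) is the largest rise, in standard errors, that $N$ attempts can produce. When the full model falls short by more than $u$, every candidate falls short.

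The upper bound uses an explicit list that does not depend on $s$. Write $\ell=\log N$ and fix $h\in(0,1]$. The domain $\mathcal L_h$ contains the full model and $M_0$. Its other $N-2$ places are divided equally, rounding down, among the rates

$$q=\tfrac12e^{-k/\ell},\qquad k=0,1,\dots,\lfloor2\ell^2\rfloor .\tag{7}$$

A submodel with rate $q$ is drawn by deleting each covariate with $|Y_j|\le h$ independently with probability $q$. The selector takes the candidate whose estimate is closest to a nearly minimax estimate of $z^T\beta$. This attains (6) within a factor $e^{h^2}$.

## 4. Correlated Designs

Scale the covariates so that $\Sigma=\tau_D^2\Sigma_D+\tau_{\overline D}^2\Sigma_{\overline D}$ has unit diagonal. Let $\Lambda\ge 1$ be the largest absolute row sum of the matrices $(\Sigma_g)_{MM}^{-1}(\Sigma_g)_{M\cdot}$, over both groups and all nonempty $M$. It measures how far omitted covariates can move one coefficient. For example, if all absolute row sums of $\Sigma_g-I$ are at most $\rho<1$, then $\Lambda\le(1+\rho)/(1-\rho)$.

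**Theorem 5.** *Let $N\ge d$ and $\kappa\ge1$. Suppose that the eigenvalues of $\Sigma_D$ and $\Sigma_{\overline D}$ lie in $[1/\kappa,\kappa]$, that $\|\Sigma_D-\Sigma_{\overline D}\|_{\rm op}\le\kappa/\log N$, and that $s\ge\Lambda\log^4N$. Then, for some $c_\kappa>0$ depending only on $\kappa$,*

$$G_N\ge c_\kappa\min\Big\{\frac{s}{(\log N\,\log\log N)^2},\,V\Big\}.$$

*Remark 6.* Whenever the lower bounds in Theorems 1, 3, and 5 diverge, we prove them for $\sup_{z,\theta}E\Delta_-^2/R(z)$, where

$$\Delta_-=\Big(z^T\beta-\max_{M\in\mathcal L}\widehat\mu_M\Big)_+ .$$

They therefore cover model averaging with convex weights, even weights chosen by an oracle who knows $\theta$.

These bounds also hold for squared error in the AUC itself. Replace $z$ by $\epsilon z$. The minimax AUC risk is at most $\epsilon^2\phi(0)^2R(z)/\sigma^2$. The error of any convex combination of the candidate AUCs is at least a quantity asymptotic to $\epsilon\phi(0)\Delta_-/\sigma$ as $\epsilon\downarrow0$. Fatou's lemma gives the claim.

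## 5. Discussion

The loss found here comes from constructing the candidates before looking at the focus. Indeed, under an orthogonal design the rate-optimal estimator of Xie and Huang [8] is itself of the form $\widehat\mu_M$, where $M$ keeps the covariates for which $|z_j|$ or $|z_jY_j|$ is large. This suggests letting the focus enter the penalty weights in the second stage of [2].

The effects used in the orthogonal lower bound are exactly one standard error in size, so they are on the local scale for which the FIC was designed. Our results concern the worst covariate value when there are many covariates. They do not contradict the gains reported in [2] at particular covariate values with $d\le20$. For correlated designs we have only a lower bound. Unknown variances, substantially different designs in the two groups, and $d>n_g$ are not treated.

## Supplement: Proofs

We write $z_S$ for $z$ with its entries outside $S$ set to zero. Constants $c,C$ may change from line to line. They may depend on $h$ in Section S.3 and on $\kappa$ in Section S.4. The design is orthogonal in Sections S.1–S.3.

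### S.1. The Minimax Benchmark

We use Theorem 1 of [7]: in model (2) with $k\ge s$ coordinates, the minimax risk for the sum of an $s$-sparse vector is of order $s^2\log(1+k/s^2)$, with absolute constants. Part (b) below also appears in [8]. Priors with unequal inclusion probabilities, as used here and in Section S.2, come from [8, 12].

**Lemma 7.**

(a) *$\sqrt R$ is a norm that is nondecreasing in each $|z_j|$. If $|S|\le s$, then $R(z_S)=\|z_S\|^2$ and $R(z)\le R(z_{S^c})+\|z_S\|^2$.*

(b) *If $|B|\le s^2$, then $\|z_B\|^2\le CR(z)$.*

(c) *Relation (4) holds.*

(d) *Let $\widetilde\beta=Y_{M_0}$ and $\Gamma=\sum_j|z_j||\widetilde\beta_j-\beta_j|$. For $s$-sparse $\beta$, $(E\Gamma^4)^{1/2}\le CsR(z)\log d$.*

*Proof.* (a) Adding estimators gives the triangle inequality, and a norm invariant under sign changes is monotone. The coordinates in $S$ can be arbitrary, so $R(z_S)=\|z_S\|^2$. An estimator of $z_{S^c}^T\beta$ can be made independent of $Y_S$, without raising its maximum risk, by substituting fresh noise for $Y_S$. Adding the unbiased estimator $z_S^TY$ gives the last inequality.

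(b) Assume $z=z_B\ge0$ and $\|z\|=1$. By (a), we may assume $\|z\|_\infty\le1/400$. Draw independent $\beta_j\sim\mathrm{Bernoulli}(z_j/10)$. Markov's and Chebyshev's inequalities give $\Pr(\|\beta\|_0>s)\le0.1$ and $\Pr(z^T\beta<1/20)\le0.1$. The $\chi^2$ divergence of the mixture from $\mathcal N(0,I)$ is at most $e^{(e-1)/100}-1$, so the total variation distance is below $0.1$. Hence every estimator errs by at least $1/40$, with probability at least $0.35$, at some $s$-sparse vector.

(c) Taking $z=(1,\dots,1)^T$ gives the lower bound on $V$. For the upper bound, order the $|z_k|$ decreasingly. By (a) and [7], $z_k^2\le CR(z)/\{s^2\log(1+k/s^2)\}$ for $k>s^2$. Sum over these $k$ and use (b) for the others.

(d) Let $S$ be the support of $\beta$. The $L_4$ norm of $\widetilde\beta_j-\beta_j$ is at most $C\sqrt{\log d}$ on $S$ and at most $C/d$ off $S$. Apply Minkowski's inequality with $\|z_S\|_1^2\le sR(z)$ and $\|z\|_\infty^2\le R(z)$. ∎

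The constant in (6) needs an approximate converse to (a).

**Lemma 8.** *If $s/\log^2d\to\infty$, then, uniformly in $z$ and in $|S|=s$,*

$$R(z)\ge(1-o(1))\big\{R(z_{S^c})+\|z_S\|_1^2/s\big\}.$$

*Proof.* Assume $z\ge0$ and $R(z)=1$. Let $R_k$ denote the minimax risk over $k$-sparse vectors. Fix $\eta\in(0,1/2)$, and put $s_1=\lceil\eta s\rceil$, $s_2=s-s_1$, and $w=z_{S^c}$. By the minimax theorem [13], each of these minimax risks is the supremum of the Bayes risks of finitely supported priors. Posterior variances add under a product prior on the blocks $S$ and $S^c$. Therefore

$$1\ge R_{s_1}(z_S)+R_{s_2}(w).\tag{8}$$

Consider the first term, and put $\alpha=\|z_S\|_1/\sqrt s\le1$. Fix $K$. For $|\vartheta|\le K$, let the $\beta_j$, $j\in S$, independently equal $2\vartheta/(\eta\sqrt s)$ with probability $\eta/2$ and zero otherwise. This vector is $s_1$-sparse with probability tending to one, and $E(z_S^T\beta-\alpha\vartheta)^2=O(1/s)$.

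Each $\beta_j$ has mean $\vartheta/\sqrt s$ and is $O(s^{-1/2})$. Thus the law of $Y_j$ has $\chi^2$ divergence $O(s^{-2})$ from $\mathcal N(\vartheta/\sqrt s,1)$, and the two product laws are $o(1)$ apart in total variation. An estimator with maximum risk $\rho\le 2$ over $s_1$-sparse vectors, clipped to $[-K,K]$, therefore estimates $\alpha\vartheta$ in the Gaussian product model with risk at most $\rho+o(1)$. That model is equivalent to one $\mathcal N(\vartheta,1)$ observation, whose minimax risk on $[-K,K]$ tends to 1 as $K\to\infty$. Hence $R_{s_1}(z_S)\ge\alpha^2-o(1)$.

For the second term, let $T$ estimate $w^T\beta$ with maximum risk $\rho$ over $s_2$-sparse vectors. Let $A$ contain each index independently with probability $p=1-2\eta$. Form $Y^A$ by replacing the entries of $Y$ outside $A$ with fresh noise. Let $F$ be $T(Y^A)-w_A^T\widetilde\beta$ clipped to $[-s^2,s^2]$, and let $f=w_A^T(\beta-\widetilde\beta)$. The estimator $w^T\widetilde\beta+E(F\mid Y)/p$ has error $E(F-f\mid Y)/p$.

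For $s$-sparse $\beta$, the event $\mathcal B=\{\|\beta_A\|_0>s_2\}$ has probability exponentially small in $s$. With $\Gamma$ formed from $w$, we have $|f|\le\Gamma$ and

$$|F-f|\le|T(Y^A)-w^T\beta_A|\,1_{\mathcal B^c}+\Gamma^2/s^2+(s^2+\Gamma)1_{\mathcal B}.$$

By Lemma 7(d), the right side has $L_2$ norm at most $\sqrt\rho+o(1)$. Thus $R_{s_2}(w)\ge p^2R(w)-o(1)$. Substitute both bounds in (8) and let $\eta\downarrow0$. ∎

### S.2. Lower Bounds in Theorems 1 and 3

**Proposition 9.** *Suppose that $V\to\infty$ and $1\le t=o(\sqrt s)$, and fix $u>0$. If $\mathcal L$ is a union of at most $N$ nested families, where $N\ge1$, then*

$$\sup_{z,\theta}\frac{E\Delta_-^2}{R(z)}\ge\frac{\psi(u)-2(Ne^{-tu})^{1/2}-o(1)}{V^{-1}+et^2/(4s)}.$$

*Proof.* Take a nonnegative unit vector attaining $V$. By Lemma 7(b), its $s^2$ largest entries have squared sum at most $C/V$. Set them to zero and renormalize. This gives $w\ge0$ with

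$$\|w\|=1,\qquad R(w)\le(1+o(1))/V,\qquad\|w\|_\infty=o(1/s).$$

Put $s'=s-s^{2/3}$ and $p_j=s'w_j^2$. Define $\gamma\in(0,1)$ by $\gamma(2-\gamma)=\sqrt e\,t^2/s'$, and put $a=\gamma/t\sim\sqrt e\,t/(2s)$. Then $\|w\|_\infty=o(a)$.

We draw the parameter and the focus together. In (3), let the $\beta_j$ be independent, equal to $1$ and $-1$ with probability $p_j/2$ each, and zero otherwise. With independent uniform signs $\epsilon_j$, let

$$z_j=\epsilon_jw_j+a\beta_j .$$

The event $\mathcal S=\{\|\beta\|_0\le s\}$ has probability tending to one. On it, $\|z\|=1+o(1)$, and Lemma 7(a) gives

$$R(z)\le R(w)+s(a+\|w\|_\infty)^2\le(1+o(1))\{V^{-1}+et^2/(4s)\}.\tag{9}$$

Condition on all the data and on the randomization. This fixes $\mathcal L$. By sufficiency the $z_j$ remain independent, and

$$E(e^{-tz_jY_j}\mid Y_j=y)=\frac{\cosh(by)\,[1+q\cosh\{(1-\gamma)y\}]}{1+q\cosh y},\tag{10}$$

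where $b=tw_j\le\gamma$ and $q=p_je^{-1/2}/(1-p_j)$.

We claim that (10) is at most 1 for every $y$. The constant terms of the numerator and denominator agree. For $k\ge1$, the coefficient of $y^{2k}/(2k)!$ is $q$ in the denominator. In the numerator it is

$$b^{2k}+\frac q2\{(1-\gamma+b)^{2k}+(1-\gamma-b)^{2k}\}\le b^2(1+q)+q(1-\gamma)^2,$$

because all three bases lie in $[-1,1]$. The right side is at most $q$, since

$$b^2=\gamma(2-\gamma)p_je^{-1/2}\le\gamma(2-\gamma)\frac q{1+q}.$$

This proves the claim.

As $M$ decreases from the full model through a nested family, $\exp(-t\sum_{j\notin M}z_jY_j)$ is therefore a nonnegative conditional supermartingale starting at 1. Apply Ville's maximal inequality and a union bound over the families. Outside an event of probability at most $Ne^{-tu}$, every $M\in\mathcal L$ satisfies

$$z^T\beta-\widehat\mu_M=-z^T\xi+\sum_{j\notin M}z_jY_j\ge-z^T\xi-u.$$

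Given $(z,\beta)$, the variable $z^T\xi$ is $\mathcal N(0,\|z\|^2)$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain

$$E(\Delta_-^21_{\mathcal S})\ge\psi(u)-2(Ne^{-tu})^{1/2}-o(1).$$

Some realization of $(z,\beta)$ in $\mathcal S$ has at least this risk, and (9) completes the proof. ∎

For Theorem 1, take $N=u=1$ and a constant $t$ with $2e^{-t/2}\le\psi(1)/2$. This gives the bound when $\min\{s,V\}$ is large. Otherwise it follows from $G\ge1$.

For Theorem 3, put

$$H=\frac{4s}{e\ell^2},\qquad\Psi=\sup_{u>0}\frac{\psi(u)}{V^{-1}+H^{-1}u^{-2}}\asymp\min\{H,V\}.$$

Suppose that $\min\{H,V\}\to\infty$. Then $\ell\to\infty$, because $N\ge d\ge V$. Regard each submodel as a nested family and take $t=(\ell+\sqrt\ell)/u$. Along a subsequence on which $H/V$ converges in $[0,\infty]$, a fixed $u$ attains $\Psi$ to any prescribed relative accuracy. Hence $G_N\ge(1-o(1))\Psi$. Together with $G_N\ge1$, this also gives the lower bound in (5).

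### S.3. Upper Bound in Theorem 3

Let $\Delta=\min_{M\in\mathcal L_h}|\widehat\mu_M-z^T\beta|$. Choose $T$ with maximum risk at most $2R(z)$. The candidate closest to $T$ has error at most $\Delta+2|T-z^T\beta|$, so

$$G(\mathcal L_h)^{1/2}\le\sup_{z,\theta}\{E\Delta^2/R(z)\}^{1/2}+3.\tag{11}$$

Normalize $\|z\|=1$, and put $r=R(z)\ge1/V\ge1/N$ and $W=z^T\xi$. The two special members of $\mathcal L_h$ give $\Delta\le\min\{|W|,\Gamma\}$. In particular $E\Delta^2/r\le1/r$. We therefore study an arbitrary sequence of problems, foci, and parameters with $r\to0$. Along it, $\ell\to\infty$.

*Step 1: a regular event.* Let $S$ contain the support of $\beta$, with $|S|=s$. Let $B$ consist of $S$ and the indices of the $s^2$ largest $|z_j|$. By Lemma 7, $\|z_B\|^2\le Cr$. Put

$$x_j=z_jY_j1\{|Y_j|\le h\},\qquad m=\sum_jx_j,\qquad v=\sum_{j\notin B}x_j^2,\qquad b=\max_{j\notin B}|x_j|\le\frac{C\sqrt r}{s}.$$

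Deleting a set $A\subseteq\{j:|Y_j|\le h\}$ gives the error $W-\sum_{j\in A}x_j$.

Let $v_h=\int_{-h}^hy^2\phi(y)\,dy$. Since $\max|\phi'|=\phi(1)$,

$$\Big|\int_{-h}^hy\,\phi(y-\beta_j)\,dy\Big|\le\phi(1)\int_0^h2y^2\,dy\le e^{(h^2-1)/2}v_h .$$

Define $u\in(0,\infty]$ by $\ell/(2u)=e^{(h^2-1)/2}\|z_S\|_1$. After changing the sign of $z$ if necessary,

$$0\le Em\le\frac{v_h\ell}{2u}\le\sqrt{sr},\qquad u^{-2}=e^{h^2}H\,\frac{\|z_S\|_1^2}{s}\le e^{h^2}Hr.\tag{12}$$

Put $\zeta=\min\{\ell,1/r\}^{1/10}\to\infty$ and

$$\mathcal E=\{|W|\le\zeta,\ |m-Em|\le\zeta,\ |v-Ev|\le\zeta\sqrt r\}.$$

Hoeffding's inequality and $\sum_jz_j^4\le r$ give $\Pr(\mathcal E^c)\le6e^{-\zeta^2/2}$. Uniformly on $\mathcal E$, we have $v=v_h+o(1)$ and $b(|m|+\zeta)=o(1)$.

*Step 2: the chance of reaching a target.* Condition on data in $\mathcal E$. Let $0<q\le1/2$, $|y|=O(q(|m|+\zeta))$, and $C_1\sqrt r\le\omega\le1$, where $C_1$ is a large constant. We show that one random deletion at rate $q$ satisfies

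$$\Pr\Big(\Big|\sum_{j\in A}x_j-y\Big|\le\omega\Big)\ge\frac{c\,\omega\,e^{-(1+o(1))Q}}{1+\sqrt Q},\qquad Q=\frac{(y-qm)^2}{2q(1-q)v}.\tag{13}$$

The argument is Cramér's exponential tilting. By Chebyshev's inequality, the centered contribution of $B$ is at most $\omega/2$ in absolute value with probability at least $1/2$. Let $X$ be the independent centered contribution of $B^c$, with variance $\varsigma^2=q(1-q)v$ and cumulant generating function $K$. Put $t=(y-qm)/\varsigma^2$, so that $tb=o(1)$.

Tilting by $\lambda$ changes each Bernoulli variance by a factor between $e^{-|\lambda|b}$ and $e^{|\lambda|b}$. Thus $K''(\lambda)=(1+o(1))\varsigma^2$ for $|\lambda|\le2|t|$. It follows that some $\lambda=(1+o(1))t$ has $K'(\lambda)=y-qm$ and $\lambda K'(\lambda)-K(\lambda)=(1+o(1))Q$.

Let $\rho=\min\{\omega/2,1/|t|\}$, which exceeds a large multiple of $b$. Under the tilted law, $X$ lies within $\rho$ of its mean with probability at least $c\min\{1,\rho/\varsigma\}$. For $\rho\ge2\varsigma$ this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem, whose error is $O(b/\varsigma)$. Undoing the tilt multiplies this probability by at least $e^{-(1+o(1))Q-2}$. Since $\varsigma\le1/2$ and $|t|\varsigma=\sqrt{2Q}$, (13) follows.

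The list contains $N^{1-o(1)}$ independent deletions at each rate. Since $|m|\le\sqrt d$ and the grid (7) extends below $N^{-2}$, all rates requested below are available. Passing to a subsequence, we may assume that $u$ converges in $[0,\infty]$.

*Step 3: the case $u\to\infty$.* On $\mathcal E\cap\{|W|\le u/20\}$, put $k=1+|W|$ and $q^*=k/(|m|+2k)$. Choose a rate $q\in[q^*/2,q^*]$, and take $y=W$ and $\omega=C_1\sqrt r$. By (12),

$$Q\le8k(|m|+2k)/v\le(1/5+o(1))\ell .$$

Each deletion succeeds with probability at least $N^{-7/10-o(1)}$, so all fail with probability at most $\exp(-N^{1/4})$. Hence $\Delta\le C_1\sqrt r$ unless $|W|>u/20$ or an event of probability $O(e^{-\zeta^2/2})$ occurs. Lemma 7(d) and the Cauchy–Schwarz inequality give

$$E\Delta^2\le Cr+E(W^21\{|W|>u/20\})+C\min\{1,sr\ell\}\,e^{-\zeta^2/4}.$$

The second term is $o(u^{-2})$, and so is $o(\min\{1,Hr\})$ by (12). The third is $o(r)$ if $\zeta=r^{-1/10}$, and $o(\min\{1,Hr\})$ if $\zeta=\ell^{1/10}$. Since $1/r\le V$,

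$$E\Delta^2/r\le C+o(\min\{H,V\}).\tag{14}$$

*Step 4: the case $u\to u_0<\infty$.* Fix a nonzero $y>-u_0$ and take $\omega=1/\zeta$. On $\mathcal E$ we have $m\ge-\zeta$. If $m\le\zeta^2$, take $q=1/2$, which gives $Q=O(\zeta^4)=o(\ell)$.

If $m>\zeta^2$, take a rate $q\sim|y|/m$ and use the target $\mathrm{sign}(y)\,qm=y+o(1)$. Then $Q=0$ when $y>0$. When $y<0$, (12) gives

$$Q=(2+o(1))\frac{|y|m}{v}\le\Big(\frac{|y|}{u_0}+o(1)\Big)\ell .$$

In each case the bound (13) is at least $N^{-1+\eta}$ for some fixed $\eta>0$. With probability tending to one, some deletion in the list therefore has sum $y+o(1)$. Applying this to finite grids of values $y$ gives $\Delta\le(-W-u_0)_++o_P(1)$. Because $\Delta\le|W|$,

$$E\Delta^2\le\psi(u_0)+o(1)=(1+o(1))\psi(u).$$

Now $r\ge\max\{V^{-1},e^{-h^2}H^{-1}u^{-2}\}$ by (12), so

$$E\Delta^2/r\le C\min\{H,V\}.\tag{15}$$

If $H\to\infty$, then Lemma 8 applies. With $R(z_{S^c})\ge(1-r)/V$, it gives $r\ge(1-o(1))(V^{-1}+e^{-h^2}H^{-1}u^{-2})$. Hence

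$$E\Delta^2/r\le(1+o(1))e^{h^2}\Psi.\tag{16}$$

*Step 5: conclusion.* Take $h=1$. If $E\Delta^2/[r(1+\min\{H,V\})]$ diverged along some sequence, then $r\to0$ along it, contradicting (14) or (15). With (11), this proves the upper bound in (5).

If $\min\{H,V\}\to\infty$, foci with $r$ bounded away from zero contribute only $O(1)$ to the price. Thus (11), (14), and (16) give $\limsup G(\mathcal L_h)/\Psi\le e^{h^2}$. Letting $h\downarrow0$ proves (6). ∎

### S.4. Proof of Theorem 5

Since $G_N\ge1$, it suffices to consider sequences with $V\to\infty$. Then $\ell\to\infty$, $s^2/d\to0$, and $s\ge\ell^4$. We combine a moment-matching prior, in the manner of Lepski et al. [14], with the projection identity for restricted least squares that underlies the ellipsoid bounds of Chamberlain and Leamer [15].

*The prior.* Let $k=\lceil\log\ell\rceil$. Bernstein's inequality gives $|P'(0)|\le k\max_{[-1,1]}|P|$ for polynomials of degree at most $k$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with $\int P\,d\nu=P'(0)$ for these polynomials and with total variation $1\le\|\nu\|\le k$. Replacing $\nu$ by its odd part preserves these properties and makes $|\nu|$ symmetric.

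Put $p=s/(2d)$. Independently over $j$, let $(\beta_j,\chi_j)=(0,0)$ with probability $1-p$. Otherwise draw $\beta_j$ from $|\nu|/\|\nu\|$ and let $\chi_j=(d\nu/d|\nu|)(\beta_j)\in\{-1,1\}$. Use the subfamily (3) and, with independent uniform signs $\epsilon_j$, put

$$z_j=\epsilon_j/\sqrt d+a\chi_j,\qquad a=\kappa\ell\|\nu\|/s.$$

With probability tending to one $\|\chi\|_0\le s$, and then $\|z\|=1+o(1)$. The full-model estimate $\widehat\beta$ has covariance between $I/\kappa$ and $\kappa I$, so adding noise turns it into an $\mathcal N(\beta,\kappa I)$ observation. On the same event, Lemma 7 and [7] therefore give

$$R(z)\le C(V^{-1}+a^2s)\le C\{V^{-1}+(\ell\log\ell)^2/s\}.\tag{17}$$

*A regular event.* Let $P_0$ denote the law of the data at $\beta=0$. The likelihood ratio with respect to $P_0$ is

$$\exp(\beta^TU-\beta^T\Sigma\beta/2),\qquad U=\Sigma_D\widehat\theta_D-\Sigma_{\overline D}\widehat\theta_{\overline D}\sim\mathcal N(\Sigma\beta,\Sigma).$$

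The statistic $\Sigma^{-1}U$ can be generated by adding noise to an $\mathcal N(\beta,I/\kappa)$ observation. Hence the $\chi^2$ divergence of the mixture from $P_0$ is at most $\{1+p^2(e^\kappa-1)\}^d-1\to0$.

Define

$$f(y)=\int e^{xy-x^2/2}\,\nu(dx),\qquad f_+(y)=\int e^{xy-x^2/2}\,\frac{|\nu|(dx)}{\|\nu\|}.$$

The Hermite expansion gives $E_0\{f(U_j)-U_j\}^2\le k^2\sum_{i>k}1/i!=o(\ell^{-2})$. Also $E_0f_+(U_j)=1$, and the symmetry of $|\nu|$ gives

$$\mathrm{Cov}_0\{f_+(U_i),f_+(U_j)\}\le\cosh(\Sigma_{ij})-1\le\Sigma_{ij}^2.$$

With $f$ and $f_+$ applied coordinatewise, let $\mathcal E$ be the event that, for both groups,

$$\|\widehat\theta_g\|\le C\sqrt d,\qquad\|\widehat\theta_g\|_\infty\le C\sqrt\ell,\qquad\|f(U)-U\|\le\sqrt d/\ell,$$

$$\|f_+(U)\|\le\ell^{1/4}\sqrt d,\qquad p\sum_j\{f_+(U_j)-1\}\le1.$$

Its probability tends to one under $P_0$, and hence under the mixture. The event $\mathcal E'=\{\beta^T(I-\Sigma)\beta\le2\}$ also has probability tending to one, because this quadratic form has second moment at most $2p^2\kappa^2d$.

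*One candidate.* Fix a position in the list. Let $M$ be the submodel there, and put $\delta=\widehat\beta-\widehat\beta(M)$. Let $\Pi$ be the $\Sigma$-orthogonal projection onto the vectors supported on $M$. The corresponding projections for $\Sigma_D$ and $\Sigma_{\overline D}$ differ from $\Pi$ by $O(1/\ell)$ in operator norm.

On $\mathcal E$, both $\delta-(I-\Pi)\widehat\beta$ and $f(U)-\Sigma\widehat\beta$ thus have norm $O(\sqrt d/\ell)$. Since $\Pi$ is $\Sigma$-orthogonal, $\widehat\beta^T\Sigma(I-\Pi)\widehat\beta\ge\|(I-\Pi)\widehat\beta\|^2/\kappa$. Consequently

$$f(U)^T\delta\ge\frac{\|\delta\|^2}\kappa-\frac{Cd}\ell,\qquad\|\delta\|\le C\sqrt d,\qquad\|\delta\|_\infty\le C\Lambda\sqrt\ell.\tag{18}$$

In particular $\ell a\|\delta\|_\infty\to0$.

A change of measure and Markov's inequality give

$$\Pr(z^T\delta\le-u,\ \mathcal E\cap\mathcal E')\le e^{1-\ell u}\,E_0\Big[1_{\mathcal E}\prod_j\cosh\Big(\frac{\ell\delta_j}{\sqrt d}\Big)\,E_\pi e^{\beta_jU_j-\beta_j^2/2-\ell a\chi_j\delta_j}\Big],$$

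where $E_\pi$ integrates over the prior with the data held fixed. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the logarithm of the product is at most

$$\frac{\ell^2\|\delta\|^2}{2d}-\frac{\kappa\ell^2}{2d}f(U)^T\delta+1+p\ell^2a^2\|\delta\|_\infty\|\delta\|\,\|f_+(U)\|.$$

By (18), the first two terms sum to at most $C\ell$. The last is at most $Ck^2\ell^{19/4}\Lambda/s=o(\ell)$. For a large enough constant $u$, the probability above is therefore at most $N^{-2}$.

*All candidates.* A union bound shows that, with probability tending to one,

$$\Delta_-\ge-z^T(\widehat\beta-\beta)-u.$$

Given $(z,\beta)$, the variable $z^T(\widehat\beta-\beta)$ is centered normal with variance at least $\|z\|^2/\kappa$. Thus $\Pr(\Delta_-\ge1,\ \|\chi\|_0\le s)$ is bounded below by a positive constant depending only on $\kappa$. Together with (17), this proves the theorem. ∎
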